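# The generalized diluted Wishart ensemble near the origin: exact exponents for Gaussian weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the limiting spectral mass near zero of the diluted cross-correlation matrix $F=\frac1{2d}(XY^T+YX^T)$ when its non-zero weights are centred Gaussian pairs. The result holds for every correlation, every finite dilution and every rectangularity. Generically, the mass of $\{0<|\lambda|\le\varepsilon\}$ is of exact order $\varepsilon^{\kappa}$, where $\kappa=\frac1\pi\arccos\theta\in(0,\frac12)$ and $\theta$ is the slope of an explicit Karp–Sipser map at its dominant fixed point. On a line of parameters where two fixed points coexist, the exponent is $\kappa_1\kappa_2/(\kappa_1+\kappa_2)$. At the end point of this line, the mass is asymptotic to an explicit multiple of $|\log\varepsilon|^{-4}$. The theorem also covers diluted Wishart matrices and Erdős–Rényi graphs with Gaussian weights. Its proof rests on an exact conservation law for the cavity equations.

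## I. Introduction

Sample covariance matrices go back to Wishart [1], and their limiting spectrum is the Marčenko–Pastur law [2]. In most applications these matrices have to be inverted or regularized, so the eigenvalues closest to zero matter most. For dense data their behaviour is simple. The non-zero eigenvalues stay away from the origin unless the data matrix is asymptotically square, in which case a fraction of order $\varepsilon^{1/2}$ of them lies below $\varepsilon$.

Bouchaud and Potters [3] replaced the covariance by the symmetrized cross-correlation of two data sets. Following earlier work on sparse covariance matrices [4, 5], Pérez Castillo [6] introduced the diluted version
$$F=\frac1{2d}\left(XY^T+YX^T\right),\tag{1}$$
where $X$ and $Y$ are supported on the same Poissonian bipartite graph. He derived cavity equations for the spectral density and solved them numerically. He reported that, depending on the rectangularity, the density is either bounded or has a gap and a singularity at zero. The nature of the singularity was not identified.

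For sparse matrices, what is well understood at the origin is the atom. Its mass is given by a Karp–Sipser formula [7], predicted by Bauer and Golinelli [8] and proved by Bordenave, Lelarge and Salez [9]; see [10] for matchings with capacities. The closest rigorous work on the mass *next to* the atom is by Coste and Salez [11]. For unweighted Erdős–Rényi graphs they show that it is $o(\varepsilon^2)$ when the mean degree is below $e$, and is not $o(\varepsilon)$ when the mean degree is above $e$. A divergence of the density at the band centre of sparse matrices was observed numerically by Evangelou and Economou [12]. In one dimension, random hopping produces Dyson's $|\log\varepsilon|^{-2}$ law [13, 14]. We know of no earlier determination, rigorous or heuristic, of the exponents found below.

Our goal is to settle this question for Gaussian weights, on the whole phase diagram. The picture behind the proof is mechanical. At spectral parameter of size $t$, the logarithms of the cavity fields spread over a window of length $L=\log(1/t)$. Their distribution function moves across this window like a particle in the Karp–Sipser potential, and the averaged resolvent is the conserved energy of that motion. The mass near zero is then the excess energy of a trajectory that spends time $L$ near the top of the potential.

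Several ingredients have precedents. Our conservation law extends the mass-transport identities of [9, 11] to a cut at an arbitrary scale, and resembles the spatial integration used for spatially coupled systems [15]. The equation for $\kappa$ is of Kesten and Derrida–Hilhorst type [16, 17]. We also use fractional moments [18] and Wegner's averaging argument [19].

Section II defines the ensemble and states the theorem. Section III derives the conservation law, and Section IV analyses it and completes the proof. Section V discusses particular cases.

## II. Definitions and main result

Take $N$ variable nodes $i$ and $P$ factor nodes $\mu$, and link each pair $(i,\mu)$ independently with probability $d/N$. Let $N,P\to\infty$ with $dP/N\to a\in(0,\infty)$. Thus $d$ and $a$ are the mean degrees of factor and variable nodes. In (1), the links carry independent centred Gaussian pairs $(x_i^\mu,y_i^\mu)$ with unit variances and correlation $c$.

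We treat a slightly larger family. Fix $r\ge1$ and an invertible real symmetric $r\times r$ matrix $J$. Put independent standard Gaussian vectors $\xi_i^\mu\in\mathbb R^r$ on the links. Let $W_\mu$ be the $N\times r$ matrix whose $i$-th row is $(\xi_i^\mu)^T$ if $i$ is linked to $\mu$, and zero otherwise. Set
$$F=\sum_{\mu=1}^P W_\mu JW_\mu^T .\tag{2}$$
Passing to the variables $x\pm y$ shows that (1) is the case $r=2$, $J=\operatorname{diag}(c+1,c-1)/2d$ if $|c|<1$. If $|c|=1$ it is the case $r=1$, $J=c/d$.

The empirical spectral measure of $F$ has a deterministic limit $\rho_J$ (Proposition 2). We study
$$\mathcal N_J(\varepsilon)=\rho_J\{0<|\lambda|\le\varepsilon\}.$$

For $q\in[0,1]$ put $y=de^{-aq}$ and $Q(y)=\mathbb P(\mathrm{Poi}(y)<r)$, and define
$$f(q)=Q(y),\qquad \Phi(q)=(1+aq)e^{-aq}-\frac ad\,\mathbb E\min(r,\mathrm{Poi}(y)).\tag{3}$$
Then
$$\Phi'(q)=a^2e^{-aq}\,(f(q)-q),\qquad f'(q)=\frac{a\,y^re^{-y}}{(r-1)!}.\tag{4}$$
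Let $\Phi_*=\max\Phi$. Each maximizer $q_*$ lies in $(0,1)$ and is a fixed point of $f$. We attach to it
$$\theta=f'(q_*)\in(0,1],\qquad \kappa=\frac1\pi\arccos\theta\in[0,\tfrac12).\tag{5}$$

To describe the maximizers, let $G(y)=\log y+aQ(y)$. One has $d\Phi/dy=(\log d-G(y))/d$ and $yG'(y)=1-f'(q)$. Put
$$a_c=\frac{(r-1)!\,e^r}{r^r},\qquad d_c=re^{a_cQ(r)}.$$
For $a\le a_c$ the function $G$ is strictly increasing, and $G'$ vanishes only if $a=a_c$ and $y=r$. For $a>a_c$ it increases, decreases and increases again. The two local maxima of $\Phi$ then have equal height for exactly one value $d=d_*(a)$, fixed by the equal-area rule for $G$. There are therefore three regimes.

- *Critical:* $(a,d)=(a_c,d_c)$. There is one maximizer, with $\theta=1$.
- *Coexistence:* $a>a_c$ and $d=d_*(a)$. There are two maximizers $q_1>q_2$, with exponents $\kappa_1,\kappa_2>0$.
- *Generic:* all other $(a,d)$. There is one maximizer, with $\kappa>0$.

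**Theorem 1.** *For the Gaussian ensemble (2), with any $a,d>0$ and any invertible symmetric $J$, we have $\rho_J(\{0\})=\Phi_*$. Moreover, as $\varepsilon\to0$:*

*(a) in the generic regime, $\mathcal N_J(\varepsilon)\asymp\varepsilon^{\kappa}$;*

*(b) in the coexistence regime, $\mathcal N_J(\varepsilon)\asymp\varepsilon^{\kappa_1\kappa_2/(\kappa_1+\kappa_2)}$;*

*(c) at the critical point,*
$$\mathcal N_J(\varepsilon)\sim\frac{3\pi^2\,\Gamma(1/4)^8}{32\,d_c}\;\frac1{|\log\varepsilon|^{4}} .$$

Here $\asymp$ means that the ratio stays between two positive constants depending on $a,d,J$.

In Sections III and IV the correlation is absorbed in $J$, and $c,C$ denote positive constants independent of the parameters $t$ and $x$ introduced below. We write $C_k$ for a constant at most $C^{k+1}$. Exponents called $\gamma$ lie in $(0,\frac12)$. The symbol $\mathsf E$ denotes an average over the Gaussian weights of the nodes under consideration, with the incoming fields held fixed. We often use Mecke's formula: the expected sum over the children of a Poissonian node is the mean degree times the expectation with one independent child added.

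## III. Cavity equations and a conservation law

### A. The cavity equations

Let $t>0$. We work in two settings at once. In the *complex setting*, $J$ is arbitrary and $z=-it$. In the *real setting*, $J=\mathbb 1$ and $z=-t$. In both, write $B=-zJ^{-1}=tB_0$.

**Proposition 2.** *The empirical spectral measure of $F$ converges weakly, almost surely, to a deterministic measure $\rho_J$. There are random variables $u,v$ with $\operatorname{Re}(1/u)\ge1$, $\operatorname{Re}v\ge0$ and $\mathbb E|v|<\infty$ such that $\mathbb Eu=\int\frac z{z-\lambda}\,\rho_J(d\lambda)$ and, in law,*
$$\frac1u=1+\sum_{k=1}^{\mathrm{Poi}(a)}\chi_kv_k,\qquad v=\frac{\xi^TA^{-1}\xi}{|\xi|^2},\qquad A=B+\sum_{j=1}^{\mathrm{Poi}(d)}u_j\xi_j\xi_j^T.\tag{6}$$
*Here $u_j,v_k$ are copies of $u,v$, the vectors $\xi,\xi_j$ are standard Gaussian, $\chi_k$ is distributed as $|\xi|^2$, and all these variables are independent.*

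*Proof.* The graph converges locally to the tree in which variable nodes have $\mathrm{Poi}(a)$ children and factor nodes have $\mathrm{Poi}(d)$ children. On this tree write $F=\sum_iF_i$, where $F_i$ collects the factors that are children of $i$.

Call $i$ heavy if $\|F_i\|>K$. For large $K$ we have $\mathbb E[\#\text{grandchildren of }i;\ i\text{ heavy}]<1$, so almost surely there is no infinite descending path of heavy nodes. Cutting below non-heavy nodes gives finite sets $\Lambda_n$, exhausting the tree, such that $[F,1_{\Lambda_n}]$ has norm at most $2K$ and is supported beyond generation $n$. If $F^*\psi=\pm i\psi$, then $\|1_{\Lambda_n}\psi\|^2\le|\langle\psi,[F,1_{\Lambda_n}]\psi\rangle|\to0$. Thus $F$ is essentially self-adjoint.

Local convergence now gives strong resolvent convergence, hence convergence of the mean spectral measure, as in [20]. Resampling one factor changes $F$ by rank at most $2r$, so Azuma's inequality gives almost sure convergence.

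Let $u$ be the root entry of $z(z-F)^{-1}$. The Schur complement formula gives (6), since $|\xi|$ is independent of $\xi/|\xi|$. Let $\Xi$ have rows $\xi_j^T$ and let $U=\operatorname{diag}(u_j)$. Then
$$A^{-1}=B^{-1}-B^{-1}\Xi^T\left(U^{-1}+\Xi B^{-1}\Xi^T\right)^{-1}\Xi B^{-1}.$$
The matrix in parentheses has Hermitian part at least $1$, so $\mathbb E|v|<\infty$. Finally, $A$ has non-negative Hermitian part, so $\operatorname{Re}v\ge0$. ∎

The last formula also shows that $A$ is invertible whenever all $\operatorname{Re}u_j>0$.

### B. Gaussian averages at one node

For a polynomial $\mathcal P$, let $\|\mathcal P\|$ be the largest modulus of a coefficient.

**Lemma 3.** *(a) Let $\mathcal P_1$ and $\mathcal P_2\neq0$ be complex polynomials in $m$ independent standard Gaussians, of degree at most $4$ and $2$ respectively in each variable. Then $\mathsf E|\mathcal P_1/\mathcal P_2|^\gamma\le C_m(\|\mathcal P_1\|/\|\mathcal P_2\|)^\gamma$.*

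*(b) Let $\chi$ be chi-square with $m$ degrees of freedom, and put $\Upsilon(w)=\mathsf E\frac{\chi w}{1+\chi w}$. Then $\Upsilon$ extends continuously to $|\arg w|\le\pi$, the two sides of the negative axis being distinguished, and*
$$|\Upsilon(w)|\le C_m\min(1,|w|^\gamma),\qquad|1-\Upsilon(w)|\le C_m\min(1,|w|^{-\gamma}).$$

*Proof.* (a) Fix $\gamma'\in(\gamma,\frac12)$. For a standard Gaussian $g$ and complex $w$ we have $\mathsf E|g-w|^{-2\gamma'}\le C(1+|w|)^{-2\gamma'}$. Factorizing and using Cauchy–Schwarz gives $\mathsf E|\mathcal P_2|^{-\gamma'}\le C\|\mathcal P_2\|^{-\gamma'}$ when $m=1$. Integrating one variable at a time gives the same bound with $C^m$. Conclude by Hölder's inequality.

(b) For $0\le\arg w\le\pi$, rotate the contour of the $\chi$-integral by $-\pi/3$. On the new contour $|1+\chi w|\ge c\max(1,|\chi w|)$, and the density is bounded by $2^{m/2}$ times that of $2\chi$. Negative arguments are symmetric. ∎

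Unless stated otherwise, $\chi$ has $r$ degrees of freedom. Let $\zeta$ be the square of a standard Cauchy variable. Then $\log\zeta$ has density $K(y)=1/(2\pi\cosh(y/2))$, and
$$\mathsf E\zeta^s=\frac1{\cos\pi s}\quad(|s|<\tfrac12),\qquad \mathsf E\frac1{1+\zeta w}=\frac1{1+\sqrt w}.\tag{7}$$

Consider a factor node with arbitrary $t>0$ and given inputs $u_1,\dots,u_k$ of positive real part. Let $\ell_1\ge\ell_2\ge\cdots$ be the list $|u_1|,\dots,|u_k|$, completed by $r$ copies of $t$, in decreasing order. A superscript $(j)$ means that input $j$ is removed. Put
$$\Pi_j=u_j\xi_j^TA^{-1}\xi_j,\qquad\Pi_0=\operatorname{tr}BA^{-1},\qquad\text{so that}\quad\sum_{j=0}^k\Pi_j=r.$$
We write $\operatorname{dist}$ for the chordal distance on the Riemann sphere.

**Lemma 4.** *(i) $\mathsf E|v|^{\pm\gamma}\le C_k\ell_r^{\mp\gamma}$.*

*(ii) Suppose that $|u_2|,\dots,|u_r|\ge1/\delta$, that $t\le\delta$, and that $|u_j|\le\delta$ for $j>r$. Then $\mathsf E\operatorname{dist}(v,\zeta'/u_1)^\gamma\le C_k\delta^\gamma$, where*
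$$\zeta'=\frac{\det(\xi,\xi_2,\dots,\xi_r)^2}{|\xi|^2\det(\xi_1,\dots,\xi_r)^2}.$$
*For an independent $\chi$, the product $\chi\zeta'$ has the law of $\zeta$.*

*(iii) For $j\ge1$,*
$$|\mathsf E\Pi_j|\le C_k\big(|u_j|/\ell_r^{(j)}\big)^\gamma,\qquad|1-\mathsf E\Pi_j|\le C_k\big(\ell_r^{(j)}/|u_j|\big)^\gamma.$$
*Also $|\mathsf E\Pi_0|\le C_k(t/\ell_r)^\gamma$, and $|\mathsf E\Pi_j|\le C_k$ for all $j$.*

*Proof.* Expand
$$\det A=\sum_{|S|\le r}\Big(\prod_{j\in S}u_j\Big)\det B\,\det(\xi_i^TB^{-1}\xi_j)_{i,j\in S}.$$
The coefficient of $\prod_{j\in S}u_j$ is $t^{r-|S|}$ times a fixed non-zero polynomial, homogeneous of degree two in each $\xi_j$, $j\in S$. Different sets $S$ involve different monomials. Hence $\|\det A\|\asymp\ell_1\cdots\ell_r$.

The numerator $\xi^T\operatorname{adj}(A)\xi$ is the coefficient of $u_0$ in $\det(A+u_0\xi\xi^T)$, so its norm is $\asymp\ell_1\cdots\ell_{r-1}$. Lemma 3(a) gives (i).

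For (ii) we may assume $\delta\le1$. Write $v=\mathcal P_1/\mathcal P_2$, where both $\xi^T\operatorname{adj}(A)\xi$ and $|\xi|^2\det A$ have been divided by $u_2\cdots u_r$. The expansion shows that, up to polynomials of norm at most $C\delta\max(1,|u_1|)$, these equal
$$\tilde{\mathcal P}_1=\det(\xi,\xi_2,\dots,\xi_r)^2,\qquad\tilde{\mathcal P}_2=u_1|\xi|^2\det(\xi_1,\dots,\xi_r)^2.$$
The chordal distance between the two ratios is at most $|(\mathcal P_1-\tilde{\mathcal P}_1,\mathcal P_2-\tilde{\mathcal P}_2)|/|(\tilde{\mathcal P}_1,\tilde{\mathcal P}_2)|$. Apply Lemma 3(a) with denominator $\tilde{\mathcal P}_1$ if $|u_1|\le1$, and $\tilde{\mathcal P}_2$ otherwise. Projecting $\xi$ and $\xi_1$ on the normal to $\xi_2,\dots,\xi_r$ identifies the law of $\chi\zeta'$.

For (iii), the Sherman–Morrison formula gives $\mathsf E\Pi_j=\mathsf E\Upsilon(u_jv^{(j)})$. The bounds for $j\ge1$ follow from (i) and Lemma 3(b).

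For $\Pi_0$, let $k\ge1$, $\Sigma=A-B$ and $\bar\chi=\sum_j|\xi_j|^2$. Then $\bar\chi$ is independent of $\Sigma/\bar\chi$, and $\Pi_0=\sum_i(1+\bar\chi\lambda_i)^{-1}$, where the $\lambda_i$ are the eigenvalues of $B^{-1}\Sigma/\bar\chi$. No $\lambda_i$ is a negative real number, because $B+s\Sigma$ is invertible for all $s>0$. Lemma 3(b) gives $|\mathsf E\Pi_0|\le C_k$, which suffices if $\ell_r=t$. If $\ell_r>t$, it gives $|\mathsf E\Pi_0|\le C_k\mathsf E\|\bar\chi\Sigma^{-1}B\|^\gamma$, and Cramer's rule with Lemma 3(a) finishes the proof. ∎

### C. The conservation law

Let $L=\log(1/t)$, and fix a *cut* $x\in[0,L]$. Call $v$ *large* if $|v|>e^x$, and *small* otherwise. Call $u$ *free* if all the $v_k$ in its equation are small, and *pinned* otherwise. Put
$$q=q(x)=\mathbb P(|v|>e^x),\qquad p=e^{-aq}=\mathbb P(u\text{ free}).$$
The function $q(x)$ is defined and non-increasing on all of $\mathbb R$.

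Rescale by $\hat v=e^{-x}v$ and $\hat u=e^xu$. Equations (6) keep their form, with $1$ replaced by $e^{-x}$ and $t$ by $\hat t=e^{x-L}$. We measure closeness to the cut by
$$\delta(v)=\min(|\hat v|,|\hat v|^{-1}),\qquad\delta(u)=\begin{cases}1/|\hat u|,&u\text{ free},\\|\hat u|,&u\text{ pinned},\end{cases}\qquad\delta_0=\max(e^{-x},\hat t).$$
Set $D_\gamma(x)=\delta_0^\gamma+\mathbb E\delta(v)^\gamma$. Then $\int_0^LD_\gamma\,dx\le C$.

By subadditivity and by Lemma 3(a), respectively,
$$\mathsf E\delta(u)^\gamma\le e^{-\gamma x}+C\sum_k\delta(v_k)^\gamma\ \text{ if $u$ is free},\qquad\mathsf E\delta(u)^\gamma\le C\delta(v_k)^\gamma\ \text{ if $v_k$ is large}.\tag{8}$$
In particular $\mathbb E\delta(u)^\gamma\le CD_\gamma$.

For independent $u,v,\chi$, put $\Pi=\chi uv/(1+\chi uv)$. It is integrable, since $|\Pi|\le\chi|v|$. At a factor node with $n$ free inputs, put
$$\Theta=\min(r,n)-\sum_{j\text{ free}}\mathsf E\Pi_j .$$

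**Proposition 5.** *For every cut $x$,*
$$\mathbb Eu=\Phi(q(x))+\mathbb E[u;\text{pinned}]+\frac ad\,\mathbb E\Theta-a\,\mathbb E[1-\Pi;\ u\text{ free},\ v\text{ large}].\tag{9}$$
*Consequently*
$$|\mathbb Eu-\Phi(q(x))|\le CD_\gamma(x)^2.\tag{10}$$

*Proof.* Multiply the identity $1=u+\sum_ku\chi_kv_k$ by the indicator that $u$ is free. Mecke's formula gives
$$\mathbb E[u;\text{free}]=p-a\,\mathbb E[\Pi;\ u\text{ free},\ v\text{ small}].\tag{11}$$
The last expectation equals $\mathbb E[\Pi;u\text{ free}]-pq+\mathbb E[1-\Pi;u\text{ free},v\text{ large}]$. Mecke's formula at a factor node gives
$$d\,\mathbb E[\Pi;u\text{ free}]=\mathbb E\sum_{j\text{ free}}\Pi_j=\mathbb E\min(r,n)-\mathbb E\Theta,$$
where $n$ has law $\mathrm{Poi}(dp)$. This proves (9).

Since $|u|\le1$, the second term of (9) is at most $e^{-\gamma x}\mathbb E\delta(u)^\gamma$ in modulus. The last term is $O(D_\gamma^2)$, because $|1-\Upsilon(uv)|\le C\delta(u)^\gamma\delta(v)^\gamma$ when $u$ is free and $v$ is large.

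For $\Theta$, let $b$ be the largest $\delta(u_j)$ over free inputs. Let $b'$ be the largest of $\hat t$ and the $\delta(u_j)$ over pinned inputs.

- If $n\le r$, then $\Theta=\sum_{\text{free}}(1-\mathsf E\Pi_j)$, and $\ell_r^{(j)}\le b'$ for free $j$.
- If $n>r$, then $\Theta=\mathsf E\Pi_0+\sum_{\text{pinned}}\mathsf E\Pi_j$, and $\ell_r,\ell_r^{(j)}\ge1/b$.

In both cases Lemma 4(iii), in the rescaled variables, gives
$$|\Theta|\le C_k(bb')^\gamma.\tag{12}$$
Hence $\mathbb E|\Theta|\le CD_\gamma^2$. ∎

### D. The atom

Some cut has $D_\gamma(x)\le C/L$, and $\mathbb Eu\to\rho_J(\{0\})$ as $t\to0$. So (10) gives $\rho_J(\{0\})\le\Phi_*$. The next two lemmas give the converse. They will also be needed in the coexistence regime.

**Lemma 6.** *In the real setting $\mathbb Eu\ge\Phi_*$, so that $\rho_{\mathbb 1}(\{0\})=\Phi_*$. Moreover, for every maximizer $q_*$ and every fixed $x\ge0$,*
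$$\liminf_{t\to0}q(x)\ge q_*\ge\limsup_{t\to0}q(L-x).$$

*Proof.* We label the tree by two rules. A variable node is free if and only if none of its children is large. A factor node is large if and only if fewer than $r$ of its children are free.

Declare the factor nodes of a far generation large independently with probability $q_*$, and propagate towards the root. Since $f(q_*)=q_*$, these labellings are consistent. They extend to a stationary labelling of the whole tree, a recursive tree process in the sense of [21]. Until the last paragraph of this proof, the words free, pinned, large and small refer to these labels, and $p=e^{-aq_*}$.

In the real setting all $\Pi_j$ lie in $[0,r]$, and $\Pi_j\le1$ for $j\ge1$. Identity (11) holds for the labels. In Mecke's formula at a factor node, the event {$u$ free, $v$ small} forces $n>r$. Therefore
$$\mathbb E[u;\text{free}]\ge p-\frac{ar}d\,\mathbb P(n>r)=\Phi_*,$$
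where we used $dp\,q_*=\mathbb E[n;n\le r]$. Thus $\mathbb E[u;\text{pinned}]\le\mathbb Eu-\Phi_*$, which proves the first assertion.

Next, $1-\mathbb Eu=a\mathbb E\Pi$. By Mecke's formula at a variable node, the event {$u$ pinned, $v$ large} contributes at most the probability $1-p-apq_*$ of having two or more large children. By the formula at a factor node, its complement contributes at most $\frac ad\big(\mathbb E\min(r,n)-\mathbb E[\Pi_0;n\ge r]\big)$. Since $\Pi_0\ge tv$, we get
$$\frac ad\,\mathbb E[tv;\text{small}]\le\mathbb Eu-\Phi_* .$$

Now let $t\to0$, so that $\mathbb Eu-\Phi_*\to0$. The second bound gives $\limsup\mathbb P(tv>e^{-x})\le q_*$. The first gives $\limsup\mathbb P(u>\eta)\le e^{-aq_*}$ for every $\eta>0$. On the other hand, with probability $e^{-aq(x)}$ all $v_k$ are at most $e^x$, and then $1/u\le1+e^x\sum_k\chi_k$, a bound whose law does not depend on $t$. Hence $\liminf q(x)\ge q_*$. ∎

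**Lemma 7.** *For all $\lambda,\eta>0$,*
$$\rho_J([-\lambda,\lambda])\ge\rho_{\mathbb 1}([0,\lambda\eta/2])-C\eta.\tag{13}$$

*Proof.* We work at finite $N$. Let $\sigma_\mu$ be independent variables with a common smooth density supported in $|\sigma|\le1/(2\|J\|)$. Put
$$W'_\mu=W_\mu(\mathbb 1+\sigma_\mu J)^{1/2},\qquad W'=(W_1',\dots,W_P'),\qquad H=\bigoplus_\mu(J^{-1}+\sigma_\mu),\qquad T=W'^TW'.$$
Then $F=W'H^{-1}W'^T$ and $W'W'^T\le\frac32WW^T$, where $W=(W_1,\dots,W_P)$.

Compute the number $n_+$ of positive eigenvalues of $\begin{pmatrix}\lambda&W'\\W'^T&\pm H\end{pmatrix}$ by its two Schur complements, and add over the two signs. This gives
$$\#\{|F|<\lambda\}=N-rP+n_+(H-T/\lambda)+n_+(-H-T/\lambda),$$
where $\#$ counts eigenvalues. Let $V$ be the spectral subspace of $T$ for $[0,\lambda\eta]$, and let $H_V$ be the compression of $H$ to $V$. The last two terms add up to at least $\dim V-\#\{|H_V|\le\eta\}$. Therefore
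$$\#\{|F|<\lambda\}\ge\#\{WW^T\le\tfrac23\lambda\eta\}-\#\{|H_V|\le\eta\}.$$

Take a smooth non-decreasing $\psi$ with $\psi'\ge1$ on $[-\eta,\eta]$ and total variation at most $3\eta$. At fixed $W'$,
$$\#\{|H_V|\le\eta\}\le\operatorname{tr}\psi'(H_V)=\sum_\mu\partial_{\sigma_\mu}\operatorname{tr}\psi(H_V).$$
Varying $\sigma_\mu$ is a perturbation of rank at most $r$, so it changes $\operatorname{tr}\psi(H_V)$ by at most $3r\eta$. Given the graph, the pairs $(W'_\mu,\sigma_\mu)$ are independent. The $\sigma_\mu$-derivative of their joint density has $L^1$ norm at most $C(1+\deg\mu)$. Integration by parts gives $\mathbb E\#\{|H_V|\le\eta\}\le C\eta N$. Divide by $N$ and let $N\to\infty$. ∎

Letting $\eta\to0$ and then $\lambda\to0$ in (13) proves $\rho_J(\{0\})=\Phi_*$. It follows that
$$\mathcal E(t):=\operatorname{Re}\mathbb Eu-\Phi_*=\int_{\lambda\neq0}\frac{\rho_J(d\lambda)}{1+|\lambda/t|^m},\tag{14}$$
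with $m=1$ in the real setting and $m=2$ in the complex one. This quantity is positive, since $\Phi_*<1$, and it tends to zero with $t$. It remains to find its asymptotics.

## IV. Analysis of the cavity equations near the origin

### A. Plateaus

By (10) and (14), $\int_0^L(\Phi_*-\Phi(q(x)))\,dx\le C$. Thus $q(x)$ is close to a maximizer for most $x$.

If the maximizer is unique, its *plateau* is $I=[0,L]$. In the coexistence regime, let $L_1$ be the supremum of the $x\in[0,L]$ with $q(x)>(q_1+q_2)/2$, or $0$ if there is none. Put $L_2=L-L_1$. The plateaus of $q_1$ and $q_2$ are $[0,L_1]$ and $[L_1,L]$.

Fix a maximizer $q_*$ with plateau $I$ and parameters $\theta,\kappa$. The *depth* $\Delta(x)$ is the distance from $x$ to $\mathbb R\setminus I$. Since $q$ is monotone, the integral bound gives
$$q(x)\to q_*\quad\text{as }\Delta(x)\to\infty,\text{ uniformly in }t.\tag{15}$$

Let $\varphi(y)=\max(1-|y|,0)$, and define
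$$M(x)=\mathbb E\varphi(\log|v|-x),\qquad g=\varphi*q-q_*.$$
Then $g'=-M$ and $0\le M\le1$. By (15), $M(x)\to0$ as $\Delta(x)\to\infty$.

### B. Linearization

Substituting the first equation of (6) into the second expresses $v$ through a tree $\mathcal T$ with two levels and independent inputs $v_l$. All exponential moments of the size $|\mathcal T|$ are finite.

Put $v_l^\flat=\infty$ if $v_l$ is large, and $v_l^\flat=0$ otherwise. Put $\mathsf b=\infty$ if fewer than $r$ variable nodes of $\mathcal T$ are free, and $\mathsf b=0$ otherwise. Thus $\mathbb P(\mathsf b=\infty)=f(q)$.

Call $l$ *pivotal* if the other inputs of its variable node are small and exactly $r-1$ other variable nodes are free. In that case $\mathsf b=v_l^\flat$. Pivotality does not depend on $v_l$, and the expected number of pivotal inputs is $dap\,\mathbb P(\mathrm{Poi}(dp)=r-1)=f'(q)$.

**Lemma 8.** *Let $\phi$ be Lipschitz for the chordal distance. For an input $l$, let $\delta^{(l)}$ be the largest of $\delta_0$ and the $\delta(v_{l'})$, $l'\ne l$. Then*
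$$\Big|\mathsf E\phi(\hat v)-\phi(\mathsf b)-1_{\{l\text{ pivotal}\}}\big(\mathsf E\phi(\zeta\hat v_l)-\phi(v_l^\flat)\big)\Big|\le C_{|\mathcal T|}(\delta^{(l)})^\gamma.\tag{16}$$
*If $\phi(0)=0$ and $\frac14<\gamma_0<\gamma$, then*
$$\mathbb E\phi(\hat v)=f'(q)\,\mathbb E\phi(\zeta\hat v)+\phi(\infty)\big(f(q)-qf'(q)\big)+O\big(D_{\gamma_0}^{\gamma/\gamma_0}\big).\tag{17}$$

*Proof.* Let $u_1$ be the field of the variable node containing $l$. By (8), the other nodes satisfy $\mathsf E\delta(u_j)^\gamma\le C|\mathcal T|(\delta^{(l)})^\gamma$.

If at least $r$ of them are free, or at most $r-2$, Lemma 4(i) shows that $\hat v$ is close to $\mathsf b$, with the error stated in (16). If exactly $r-1$ are free, Lemma 4(ii) replaces $\hat v$ by $\zeta'/\hat u_1$. There are then two cases.

- If node $1$ has a large input other than $l$, then $\zeta'/\hat u_1$ is close to $\infty=\mathsf b$, by (8).
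- Otherwise $l$ is pivotal, and $1/\hat u_1-\chi_l\hat v_l$ has $\gamma$-th moment at most $C|\mathcal T|(\delta^{(l)})^\gamma$.

Since $\zeta'$ has moments of order $\pm\gamma$, and $\zeta'\chi_l$ has the law of $\zeta$, this proves (16). If there are no inputs, Lemma 4(i) gives $|\mathsf E\phi(\hat v)-\phi(\mathsf b)|\le C_{|\mathcal T|}\delta_0^\gamma$.

Apply (16) to the input closest to the cut. For any other input $l'$ we have $|\mathsf E\phi(\zeta\hat v_{l'})-\phi(v_{l'}^\flat)|\le C(\delta^{(l)})^\gamma$. We may therefore replace the pivotal term by the sum over all pivotal inputs. Averaging gives (17) with error $C\delta_0^\gamma+C\,\mathbb E\min(\delta(v),\delta(v'))^\gamma$, where $v'$ is an independent copy of $v$. Finally, $\min(\delta,\delta')^\gamma\le\delta^{\gamma_0}\delta'^{\,\gamma-\gamma_0}$, and Jensen's inequality applies because $\gamma<2\gamma_0$. ∎

The next lemma shows that $M$ cannot decay at a rate faster than $\kappa$.

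**Lemma 9.** *There is $R_0$ with the following property. For every $\kappa_+\in(\kappa,\frac12)$, all small $t$, all $x$ of depth at least $R_0$ and all $y\in\mathbb R$,*
$$M(x)\ge ce^{-\kappa_+\Delta(x)},\qquad M(y)\le Ce^{\kappa_+|x-y|}M(x).\tag{18}$$
*In particular $D_\gamma(x)\le CM(x)$ for every $\gamma\in(\kappa,\frac12)$.*

*Proof.* *Step 1: a one-sided inequality.* Apply (16) to $\phi=\varphi(\log|\cdot|)\ge0$. Given $R,n_0,\eta$ and $R'>R+1$, keep only the configurations in which

- $|\mathcal T|\le n_0$;
- one pivotal input $l$ has $\big|\log|\hat v_l|\big|\le R+1$;
- all other inputs have $\delta\le e^{-R'}$.

On these, $\mathsf E\phi(\zeta\hat v_l)=(K*\varphi)(\log|\hat v_l|)$ is bounded below. If $R'$ is large and $x\in[R',L-R']$, the error in (16) is at most a fraction $\eta$ of it. Mecke's formula gives
$$M(x)\ge(1-\eta)\,w\;\mathbb E\big[(K*\varphi)(\log|\hat v|);\ \big|\log|\hat v|\big|\le R+1\big].\tag{19}$$
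Here $w$ is the expected number of pivotal inputs for which the first and third conditions hold.

The tree with $r$ variable nodes and one input shows that $w\ge c$. Taking $R=2$, we obtain $R_0$ such that $M(x)\ge cM(x')$ whenever $x\in[R_0,L-R_0]$ and $|x-x'|\le2$. We call this the Harnack inequality.

By (15), $w\ge\theta-\eta$ if $n_0$ and then the depth are large enough. Hence, for any $\theta'<\theta$ and any $R$,
$$M(x)\ge\theta'\int_{-R}^RK(y)M(x+y)\,dy\quad\text{at all sufficiently large depths.}\tag{20}$$

*Step 2: mass near the ends of $I$.* With probability bounded below, a factor node has exactly $r$ children and all of them are leaves. On this event $v$ converges, as $t\to0$, to $\xi^T(\sum_{j\le r}\xi_j\xi_j^T)^{-1}\xi/|\xi|^2$, which is unbounded.

Similarly, with probability bounded below it has $r$ children, each having a single child, which is a leaf. On this event $tv$ converges to
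$$\frac1{|\xi|^2}\,\xi^T\Big(B_0+\sum_{j\le r}\frac{\xi_j\xi_j^T}{\xi_j'^TB_0^{-1}\xi_j'}\Big)^{-1}\xi .$$
This is almost surely finite and non-zero. Dilating the $\xi_j$ shows that it is arbitrarily small with positive probability.

So $M\ge c$ at some point of $[R_0,L-R_0]$ within a bounded distance of $0$, and likewise of $L$. The same holds near $L_1$ in the coexistence regime. Indeed, either $L_1$ is within a bounded distance of $0$ or $L$, or by (15) $q$ drops by at least $(q_1-q_2)/2$ in a bounded neighbourhood of $L_1$. By the Harnack inequality, for every $R$ we have $M(x)\ge c_R>0$ when $R_0\le\Delta(x)\le R$.

*Step 3: comparison.* By (7), $\theta\int K(y)e^{\kappa_+y}dy>1$. Choose $\theta'<\theta$ and $R$ with $\theta'\int_{-R}^RK(y)e^{\kappa_+y}dy\ge1$. Let (20) hold at depth at least $R_1$, where $R_1\ge R_0+R$.

Fix $y$ of depth at least $R_0$, and let $U=\{x\ge y+R:\Delta(x)\ge R_1\}$. Consider
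$$h(x)=M(x)-cM(y)e^{-\kappa_+(x-y)}.$$
For small $c$, Step 2 and the Harnack inequality show that $h\ge0$ at every $x\ge y$ of depth at least $R_0$ outside $U$. On $U$, the function $h$ satisfies (20). Since $\theta'<1$, its infimum on $U$ cannot be negative. The case $x\le y$ is symmetric.

This proves the second bound in (18) when $\Delta(y)\ge R_0$. Choosing $y$ of depth $R_0$ gives the first bound, which in turn implies the second for all remaining $y$.

Finally, $\mathbb E\delta(v)^\gamma\le C\int e^{-\gamma|x-y|}M(y)\,dy$ and $\delta_0\le e^{-\Delta(x)}$. Taking $\kappa_+<\gamma$ gives the last assertion. ∎

From now on fix $\max(\kappa,\frac14)<\gamma_0<\gamma<\frac12$, and put $\beta=\gamma/\gamma_0-1\in(0,1)$. The error in (17) is then $O(M^{1+\beta})$.

Apply (17) to $\phi(v)=\int_{-\infty}^{\log|v|}\varphi$, for which $\mathbb E\phi(\hat v)=q_*+g(x)$ and $\mathbb E\phi(\zeta\hat v)=q_*+(K*g)(x)$. Both differ from $q(x)$ by $O(M)$, so $q-f(q)=O(M)$. If $\theta<1$, it follows that at large depth
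$$|q(x)-q_*|\le CM(x),\qquad g(x)=\theta\,(K*g)(x)+O\big(M(x)^{1+\beta}\big).\tag{21}$$

### C. The profile and its energy

Call a sequence of pairs $(t,x)$ *deep* if $\Delta(x)\to\infty$. Write $\hat v=e^{y+i\vartheta}$ with $|\vartheta|\le\pi/2$.

**Lemma 10.** *Every deep sequence has a subsequence along which the law of $\hat v$, divided by $M(x)$, converges vaguely to*
$$\nu=e^{\kappa y}dy\,\omega_+(d\vartheta)+e^{-\kappa y}dy\,\omega_-(d\vartheta).\tag{22}$$
*Here $\omega_\pm$ are finite positive measures, of masses $|\omega_\pm|$, and $\int\varphi(y)\,d\nu=1$. If $\kappa>0$, then for every $y$,*
$$\frac{q(x+y)-q_*}{M(x)}\to\frac{|\omega_-|e^{-\kappa y}-|\omega_+|e^{\kappa y}}\kappa.\tag{23}$$

*Proof.* Lemma 9 gives a subsequential vague limit $\nu$. Because it bounds $D_{\gamma_0}/M$, the convergence extends to continuous test functions that are $O(\delta^\gamma)$.

By (17), for each Borel set of angles, the corresponding marginal $\nu'$ in $y$ solves $\nu'=\theta K*\nu'$. We use Deny's theorem [22]: if $\sigma$ is a positive measure whose support generates $\mathbb R$, every positive Radon solution of $\nu'=\sigma*\nu'$ is a mixture of measures $e^{sy}dy$ with $\int e^{-sy}\sigma(dy)=1$. By (7) the only such $s$ are $\pm\kappa$. This gives (22).

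If $\kappa>0$, the left side of (23) is $O(e^{\kappa_+|y|})$ by (18) and (21). By (22), any subsequential limit equals the right side plus a constant. The second equation in (21) shows that this constant equals $\theta$ times itself, so it vanishes. ∎

We now evaluate the conservation law on this profile. Put $p_*=e^{-aq_*}$ and $m(s)=\mathsf E(\chi/\chi')^s$, where $\chi'$ is an independent copy of $\chi$.

**Proposition 11.** *Along a subsequence as in Lemma 10, if $\kappa>0$,*
$$\frac{\mathbb Eu-\Phi_*}{M(x)^2}\to\frac{\pi^2a^2p_*\,m(\kappa)}\theta\iint e^{-i\kappa(\vartheta-\vartheta')}\,\omega_+(d\vartheta)\,\omega_-(d\vartheta').\tag{24}$$
*If $\kappa=0$,*
$$\frac{\mathbb Eu-\Phi(q(x))}{M(x)^2}\to\frac{\pi^2a^2p_*}4.\tag{25}$$

*Proof.* We treat the three correction terms of (9). The first is $O(e^{-\gamma x}D_\gamma)=O(M^{2+\beta})$.

*The law of $u$.* Let $\psi$ be Lipschitz, with compact support in $\mathbb C\setminus\{0\}$. At a variable node, single out the input closest to the cut, as in the proof of Lemma 8. By (8),
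$$\mathbb E[\psi(1/\hat u);\text{free}]=ap\,\mathbb E[\psi(\chi\hat v);\text{small}]+O(M^{1+\beta}).$$
The same holds with "pinned" and "large" in place of "free" and "small". So the law of $1/\hat u$ on these two events, divided by $M$, converges to $ap_*$ times the image under multiplication by $\chi$ of $\nu|_{y<0}$ and $\nu|_{y>0}$, respectively.

We also have $\mathbb E\delta(u)^{\gamma'}\le CM$ for exponents $\gamma'$ on both sides of $\gamma$. Hence, for some $c>0$,
$$\mathbb E\big[\delta(u)^\gamma;\ \delta(u)\notin[\eta,1/\eta]\big]\le C\eta^cM,\tag{26}$$
and similarly for $v$.

*The last term.* The function $1-\Upsilon(\hat u\hat v)$ is continuous and is $O(\delta(u)^\gamma\delta(v)^\gamma)$. By (26), the last term of (9), divided by $M^2$, converges to
$$-a^2p_*\iint_{|v'|<1<|v|}\mathsf E\Big[1-\Upsilon\Big(\frac v{\chi'v'}\Big)\Big]\,\nu(dv)\,\nu(dv').$$

*The term $\Theta$.* By (12) and (26), configurations in which $b$ or $b'$ is outside $[\eta,1/\eta]$ contribute $O(\eta^cM^2)$. In the other configurations, once $\hat t<\eta$, these maxima are attained by a free input $u_1$ and a pinned input $u_2$. For fixed $\eta$ and $\eta'<\eta$, configurations with a third input having $\delta>\eta'$ contribute $O(M^3)$.

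In the remaining configurations let $n'$ be the number of free inputs other than $u_1$. Use the two expressions for $\Theta$ given before (12). By Lemma 4(iii), as $\eta'\to0$, every term tends to zero except $1-\mathsf E\Pi_1$ when $n'=r-1$. By Lemma 4(ii) and (7), that term tends to
$$1-\mathsf E\Upsilon(\zeta'u_1/u_2)=\frac1{1+\sqrt{u_1/u_2}}.$$
The errors are at most $C_k\,o(1)$, uniformly in the configuration.

Apply Mecke's formula to the pair $(u_1,u_2)$. Pass to the limit along the sequence, then let $\eta'\to0$, then $\eta\to0$. The resulting prefactor is
$$\frac ad\,d^2\,\mathbb P(\mathrm{Poi}(dp_*)=r-1)\,(ap_*)^2=a^2p_*\theta .$$

Altogether, $(\mathbb Eu-\Phi(q(x)))/M^2\to a^2p_*\mathcal I$, where
$$\mathcal I=\iint_{y'<0<y}\mathsf k\big(y-y'+i(\vartheta-\vartheta')\big)\,d\nu\,d\nu,\qquad\mathsf k(w)=\mathsf E\left[\frac\theta{1+\sqrt{e^w\chi/\chi'}}-\frac1{1+e^w\chi/\chi'}\right].$$
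The kernel $\mathsf k$ is holomorphic for $|\operatorname{Im}w|<\pi$ and, by Lemma 3(b), continuous up to the boundary. It satisfies $\mathsf k(w)+\mathsf k(-w)=\theta-1$.

*Evaluation of $\mathcal I$.* For $|\tau|\le\pi$ put $\mathsf k_\tau(y)=\mathsf k(y+i\tau)+(1-\theta)1_{\{y<0\}}$. Then $\mathsf k_\tau(-y)=-\mathsf k(y-i\tau)$ for $y>0$.

The function $1/(1+e^y)$ is the tail of a logistic variable, whose moment generating function is $\pi s/\sin\pi s$. Integrating by parts and shifting the contour gives, for $|s|<\frac12$,
$$\mathcal L_\tau(s):=\int e^{sy}\mathsf k_\tau(y)\,dy=\frac{1-\theta}s+e^{-is\tau}\,\frac{\pi\,m(s)}{\sin\pi s}\Big(\frac\theta{\cos\pi s}-1\Big).\tag{27}$$
The cases $\tau=\pm\pi$ follow by continuity.

Let $\kappa>0$. The last bracket in (27) vanishes at $s=\pm\kappa$. Insert (22) into $\mathcal I$ and integrate at fixed $y-y'$.

For $\omega_+\otimes\omega_+$ and $\omega_-\otimes\omega_-$, this produces the weight $\sinh(\kappa(y-y'))/\kappa$. After symmetrizing in $\tau=\vartheta-\vartheta'$, each contributes, per unit mass,
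$$\frac{\mathcal L_\tau(\kappa)-\mathcal L_\tau(-\kappa)}{4\kappa}=\frac{1-\theta}{2\kappa^2}.$$
Now let $\vartheta$ be distributed by $\omega_+$ and $\vartheta'$ by $\omega_-$. The two mixed terms together contribute
$$\int ye^{\kappa y}\mathsf k_\tau(y)\,dy=\mathcal L_\tau'(\kappa)=-\frac{1-\theta}{\kappa^2}+\frac{\pi^2m(\kappa)}\theta e^{-i\kappa\tau}.$$
Therefore
$$\mathcal I=\frac{1-\theta}{2\kappa^2}\big(|\omega_+|-|\omega_-|\big)^2+\frac{\pi^2m(\kappa)}\theta\iint e^{-i\kappa(\vartheta-\vartheta')}\omega_+(d\vartheta)\,\omega_-(d\vartheta').$$
Since $\Phi''(q_*)=-a^2p_*(1-\theta)$, equation (23) shows that $(\Phi(q(x))-\Phi_*)/M^2$ cancels the first term exactly. This proves (24).

If $\kappa=0$, then $\nu$ is $dy$ times a probability measure on angles. The same computation gives $\frac12\mathcal L_\tau'(0)=\pi^2/4$ for every $\tau$, which proves (25). ∎

### D. Proof of Theorem 1

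**Proposition 12.** *Suppose $\kappa>0$. Along any sequence $t\to0$ for which $|I|\to\infty$, we have $\mathcal E(t)\asymp e^{-\kappa|I|}$.*

*Proof.* Write $I=[x_1,x_2]$. Choose $\kappa_-<\kappa$ such that $\kappa':=(1+\beta)\kappa_->\kappa$, and note that $\kappa'<1$.

By Lemma 10, $M(x+1)+M(x-1)\ge2\cosh(\kappa_-)M(x)$ at large depth. The discrete maximum principle gives $M\le Ce^{-\kappa_-\Delta}$. By (21), the bounded function $h=g-\theta K*g$ then satisfies $|h|\le Ce^{-\kappa'\Delta}$ on all of $\mathbb R$.

Since $\theta<1$, we have $g=h+\mathcal G*h$ with $\mathcal G=\sum_{n\ge1}\theta^nK^{*n}$. The two-sided Laplace transform of $\mathcal G$ is $\theta/(\cos\pi s-\theta)$, so
$$\mathcal G(y)=\frac\theta{\pi\sin\pi\kappa}\,\frac{\sinh((1-\kappa)y)}{\sinh y}=\frac\theta{\pi\sin\pi\kappa}\,e^{-\kappa|y|}+O(e^{-|y|}).$$
Splitting $h$ at the midpoint of $I$, we obtain for $x\in I$
$$g(x)=A_1e^{-\kappa(x-x_1)}-A_2e^{-\kappa(x_2-x)}+O\big(e^{-\kappa'\Delta(x)}\big),\qquad|A_1|,|A_2|\le C.\tag{28}$$

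Take $\kappa<\kappa_+<\min(\kappa',\frac12)$. By (18),
$$g(x_1+w)-g(x_1+w+1)\ge ce^{-\kappa_+w}\qquad\text{for }R_0\le w\le|I|/2-1.$$
Fix $w$ so large that this dominates the error in (28), and let $|I|\to\infty$. We get $A_1\ge c$. In the same way $A_2\ge c$.

Now let $x$ be the midpoint of $I$, and pass to a subsequence as in Lemma 10. Comparing (28) with (23) shows that $M(x)\asymp e^{-\kappa|I|/2}$ and that both $\omega_+$ and $\omega_-$ are non-zero.

In (24) we have $|\vartheta-\vartheta'|\le\pi$, so $\cos(\kappa(\vartheta-\vartheta'))\ge\cos\pi\kappa=\theta>0$. The real part of the limit is therefore positive, and $\mathcal E\asymp M(x)^2$. Every subsequence has a further subsequence with this property, which proves the claim. ∎

**From $\mathcal E$ to $\mathcal N_J$.** For $R\ge1$, equation (14) gives
$$\mathcal N_J(t/R)\le(1+R^{-1})\,\mathcal E(t),\qquad\mathcal N_J(Rt)\ge\mathcal E(t)-\frac2R\,\mathcal E(Rt).$$
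Thus $\mathcal E(t)\asymp t^s$ with $s<1$ implies $\mathcal N_J(\varepsilon)\asymp\varepsilon^s$. Likewise $\mathcal E(t)\sim C|\log t|^{-4}$ implies $\mathcal N_J(\varepsilon)\sim C|\log\varepsilon|^{-4}$.

**(a) The generic regime.** Here $|I|=L$, and Proposition 12 gives $\mathcal E\asymp t^\kappa$.

**(b) The coexistence regime.** Define $\bar\kappa$ by $1/\bar\kappa=1/\kappa_1+1/\kappa_2$. If both $L_1$ and $L_2$ tend to infinity, Proposition 12 gives
$$\mathcal E\asymp e^{-\kappa_1L_1}\asymp e^{-\kappa_2L_2}.$$
Since $L_1+L_2=L$, it follows that $\mathcal E\asymp t^{\bar\kappa}$.

In the real setting, Lemma 6 shows that $L_1,L_2\to\infty$. Hence $\mathcal N_{\mathbb 1}(\varepsilon)\asymp\varepsilon^{\bar\kappa}$.

For general $J$, apply (13) with $\lambda=t$ and with $\eta$ a small multiple of $t^{\bar\kappa/(1-\bar\kappa)}$. The two atoms are equal, so
$$\mathcal E(t)\ge\tfrac12\mathcal N_J(t)\ge c\,t^{\bar\kappa/(1-\bar\kappa)}.$$
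Because $1/\kappa_1,1/\kappa_2>2$, this exponent is strictly smaller than both $\kappa_1$ and $\kappa_2$. If $L_1$ or $L_2$ stayed bounded along a sequence, Proposition 12 applied to the other plateau would give $\mathcal E\asymp t^{\kappa_2}$ or $\mathcal E\asymp t^{\kappa_1}$, a contradiction. So both tend to infinity, and (b) follows.

**(c) The critical point.** Here $dp_*=r$. By (4), $f''(q_*)=0$ and $f'''(q_*)=-a^2r$. Thus
$$\Phi(q)=\Phi_*-(b_0+o(1))(q-q_*)^4,\qquad b_0=\frac{a^4p_*r}{24}.$$
Put $\sigma_0=\pi^2a^2p_*/4$. Since $q-q_*=g+O(M)$, equation (25) gives, uniformly as $\Delta(x)\to\infty$,
$$\sigma_0\,g'(x)^2=(1+o(1))\big(\mathcal E+b_0\,g(x)^4\big).$$

Given $\eta>0$, choose $R\ge R_0$ such that, on $[R,L-R]$, the ratio of $-g'$ to $\sqrt{(\mathcal E+b_0g^4)/\sigma_0}$ lies in $[1-\eta,1+\eta]$. The function $g$ decreases, and $g(L/2)\to0$. By (18), $g(R)$ and $-g(L-R)$ therefore stay above a positive constant.

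Separating variables shows that, up to a factor in $[1-\eta,1+\eta]$, the length $L-2R$ equals
$$\int_{g(L-R)}^{g(R)}\frac{\sqrt{\sigma_0}\,dg}{\sqrt{\mathcal E+b_0g^4}}\sim\frac{\sqrt{\sigma_0}}{(b_0\mathcal E)^{1/4}}\int_{-\infty}^\infty\frac{dw}{\sqrt{1+w^4}}=\frac{\sqrt{\sigma_0}}{(b_0\mathcal E)^{1/4}}\,\frac{\Gamma(1/4)^2}{2\sqrt\pi}.$$
Here we used $\mathcal E\to0$. Since $\eta$ is arbitrary and $\sigma_0^2/b_0=3\pi^4/(2d_c)$,
$$\mathcal E(t)\sim\frac{3\pi^2\,\Gamma(1/4)^8}{32\,d_c\,L^4}.$$
This completes the proof of Theorem 1. ∎

## V. Particular cases

**Cross-correlation matrices.** For the ensemble (1) with $|c|<1$, the fixed-point equation and the slope are
$$y=d\exp\big(-a(1+y)e^{-y}\big),\qquad\theta=ay^2e^{-y}.$$
The critical point is $(a_c,d_c)=(e^2/4,\,2e^{3/4})$. Neither the atom nor the exponent depends on $c$, although the matrix is indefinite and its spectral measure does depend on $c$.

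In every regime $\mathcal N_J(\varepsilon)/\sqrt\varepsilon\to\infty$. With Gaussian weights at finite dilution there is thus no gap at the origin, and the measure with its atom removed never has a bounded density there. The singularity is always stronger than the Marčenko–Pastur hard edge. So, for Gaussian weights, the bounded and gapped behaviours reported in [6] do not persist down to $\lambda=0$. The constants in Theorem 1 may be very small at large degrees, which would hide the singularity in a histogram.

**Diluted Wishart matrices.** For $|c|=1$ we have $r=1$, and
$$y=d\exp(-ae^{-y}),\qquad\theta=aye^{-y}.$$
The critical point is $(e,e)$. The exponent can therefore jump when the correlation becomes perfect. For example, at $a=d=1$ one finds $\kappa\approx0.467$ for $|c|<1$ and $\kappa\approx0.396$ for $|c|=1$.

**Weighted Erdős–Rényi graphs.** Let $\mu_d$ be the limiting spectral measure of the Erdős–Rényi graph of mean degree $d$ with independent standard Gaussian edge weights.

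**Corollary 13.** *Let $y_-\le y_+$ be the smallest and largest solutions of $y=d\exp(-de^{-y})$. As $\varepsilon\to0$,*
$$\mu_d\{0<|\lambda|\le\varepsilon\}\ \begin{cases}\asymp\ \varepsilon^{\frac2\pi\arccos(y_-y_+)},&d<e,\\[4pt]\sim\ \dfrac{3\pi^2\Gamma(1/4)^8}{512\,e}\,|\log\varepsilon|^{-4},&d=e,\\[8pt]\asymp\ \varepsilon^{\frac1\pi\arccos(y_-y_+)},&d>e.\end{cases}$$

*Proof.* As in Proposition 2, $\mu_d$ is the mean spectral measure at the root of the weighted Poisson tree. On even generations, the square of its adjacency operator is the operator $F$ with $r=1$, $J=1$ and $a=d$. The mass in question is therefore $\mathcal N_1(\varepsilon^2)$.

The map $y\mapsto y'=de^{-y}$ is an involution on the fixed points. It preserves both $\theta=yy'$ and $\Phi=(y+y'+yy')/d-1$. For $d\le e$ the fixed point is unique. For $d>e$ the solution with $y=y'$ has $\theta>1$, so the two outer solutions are both maximizers, with the same exponent. Theorem 1 gives the three cases. ∎

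For $d<e$ this is very different from the unweighted bound $o(\varepsilon^2)$ of [11].

## VI. Conclusions

For Gaussian weights, we have found the order of the spectral mass near the origin for the generalized diluted Wishart ensemble at all values of its parameters. A single function $\Phi$ governs the answer. Its maximum is the atom, the slope of the associated map at the maximizer fixes the exponent, and a degenerate maximum produces a logarithmic singularity.

The theorem concerns the integrated mass of the limiting measure. We have not proved pointwise asymptotics for a density, separated the two sides of the origin, or shown that the amplitude converges in cases (a) and (b). For other continuous weight distributions we expect the generic exponent to solve $\theta\,\mathsf E\zeta^\kappa=1$, with $\zeta$ the corresponding squared ratio of determinants, but our proof uses the Gaussian law.

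## References

[1] J. Wishart, Biometrika **20A**, 32 (1928).

[2] V. A. Marčenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).

[3] J.-P. Bouchaud and M. Potters, *Generalization of the Marčenko–Pastur problem*, Phys. Rev. E **102**, 062117 (2020).

[4] T. Nagao and T. Tanaka, J. Phys. A **40**, 4973 (2007).

[5] T. Rogers, I. Pérez Castillo, R. Kühn and K. Takeda, Phys. Rev. E **78**, 031116 (2008).

[6] I. Pérez Castillo, *Spectral properties of the generalized diluted Wishart ensemble*, arXiv:2205.07782.

[7] R. M. Karp and M. Sipser, *Maximum matchings in sparse random graphs*, Proc. 22nd FOCS, 364 (1981).

[8] M. Bauer and O. Golinelli, J. Stat. Phys. **103**, 301 (2001).

[9] C. Bordenave, M. Lelarge and J. Salez, *The rank of diluted random graphs*, Ann. Probab. **39**, 1097 (2011).

[10] J. Salez, *Weighted enumeration of spanning subgraphs in locally tree-like graphs*, Random Struct. Algorithms **43**, 377 (2013).

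[11] S. Coste and J. Salez, *Emergence of extended states at zero in the spectrum of sparse random graphs*, Ann. Probab. **49** (2021); arXiv:1809.07587.

[12] S. N. Evangelou and E. N. Economou, Phys. Rev. Lett. **68**, 361 (1992).

[13] F. J. Dyson, Phys. Rev. **92**, 1331 (1953).

[14] M. Kotowski and B. Virág, Commun. Math. Phys. **352**, 905 (2017).

[15] S. Kudekar, T. Richardson and R. Urbanke, *Wave-like solutions of general 1-D spatially coupled systems*, IEEE Trans. Inf. Theory **61**, 4117 (2015).

[16] H. Kesten, Acta Math. **131**, 207 (1973).

[17] B. Derrida and H. J. Hilhorst, J. Phys. A **16**, 2641 (1983).

[18] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[19] F. Wegner, Z. Phys. B **44**, 9 (1981).

[20] C. Bordenave and M. Lelarge, *Resolvent of large random graphs*, Random Struct. Algorithms **37**, 332 (2010).

[21] D. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

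[22] J. Deny, *Sur l'équation de convolution $\mu=\mu*\sigma$*, Séminaire Brelot–Choquet–Deny **4**, exposé 5 (1959–60).
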